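# The complexity of oscillatory Fredholm integral equations with piecewise Gevrey data: algorithms, sine networks and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fredholm integral equations of the second kind with kernel $K(s,t)e^{i\kappa g(s,t)}$ on a cube of fixed dimension. The amplitude $K$ and the real phase $g$ are independent of the wavenumber $\kappa$ and are piecewise analytic or Gevrey, and the right-hand side has the same form. Nothing is assumed about the stationary points of $g$. We prove that every solution $y$ is approximated to relative $L^2$ error $\varepsilon$ by a sum of at most
$$\Lambda^{C}\exp\Big(C\sqrt{\log(1/\varepsilon)\log\Lambda}\Big),\qquad \Lambda:=2+\log(\kappa/\varepsilon),$$
elementary oscillatory terms, and by a deep sine network with bounded hidden weights and that many parameters. For polynomial-time computable data, a randomized algorithm reaches the residual $\varepsilon\|y\|$ in that many bit operations. The square root is necessary: a fixed smooth equation on an interval needs $\exp(c\sqrt{\log(1/\varepsilon)})$ terms for suitable $\kappa$. Under the nonuniform exponential time hypothesis, the exponent $1/2$ is also optimal for sine networks with at most exponentially large weights, for a fixed smooth equation in some dimension.

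**Keywords:** oscillatory Fredholm integral equation · general phase · deep neural network · complexity

## 1 Introduction

Our aim is to determine the cost of representing and computing the solution of an oscillatory Fredholm integral equation of the second kind when the oscillation of the solution is not known in advance. Such equations model problems of optics and scattering. Piecewise polynomial methods resolve every wavelength, and so they use on the order of $\kappa^d$ unknowns in dimension $d$.

The existing theory concentrates on the kernel $K(s,t)e^{i\kappa|s-t|}$ on an interval [4, 20]. For this kernel, Wang and Xu [21] proved that the solution has the form $u_1+u_2e^{i\kappa s}+u_3e^{-i\kappa s}$ with non-oscillatory $u_j$ whenever the right-hand side does. They obtained a Galerkin method that converges uniformly in $\kappa$. Jiang and Xu [12, 13] proposed deep neural networks (DNNs) with the sine activation, partly because a network requires no such prior knowledge. However, the analysis in [12] rests on the three-term form, uses at least $3\kappa$ quadrature nodes, and does not bound the size of the network.

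Other wavenumber-robust bounds for networks also start from a known oscillation. Elbrächter, Perekrestenko, Grohs and Bölcskei [8] treat a single modulated wave. Henríquez and Schwab [10] treat scattering by a smooth strictly convex planar obstacle through the asymptotic expansion of the boundary density. For a general phase there is no fixed finite list of oscillations. Each application of the integral operator may create new phases, caustics and diffracted waves.

We show that solutions nevertheless have short descriptions. We assume that the dimension is fixed, that the amplitudes and phases are independent of $\kappa$, and that they are piecewise Gevrey or have the square-integrable algebraic singularities allowed in Section 2. Put
$$L:=\log(1/\varepsilon),\qquad \Lambda:=2+\log(\kappa/\varepsilon),\qquad W:=\Lambda\,2^{\sqrt{L\log\Lambda}},\tag{1.1}$$
where logarithms are to base 2. Every solution is then approximated to relative error $\varepsilon$ by $W^C$ elementary oscillatory terms (Theorem 5.3) and by a sine network with $W^C$ parameters (Theorem 6.2). Neither result assumes that the equation is stable. For computable data, a randomized least squares method finds an approximation with residual $\varepsilon\|y\|$ in $W^C$ bit operations (Theorem 5.4). For every $\delta>0$ we have
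$$W^C\leqslant \varepsilon^{-\delta}\Lambda^{C+C^2/(4\delta)},$$
so these bounds are polylogarithmic in the wavenumber and smaller than every power of $1/\varepsilon$.

Unlike the phase $|s-t|$, a general phase forces a superpolylogarithmic number of terms. We construct a smooth equation on an interval whose solution, at $\kappa=2^{7n}$, contains $2^n$ frequencies that are all visible at accuracy $2^{-Cn^2}$ (Theorem 7.1). The bound on the number of terms is therefore sharp up to a factor $O(\sqrt{\log\log(1/\varepsilon)})$ in the exponent. For networks we prove a similar lower bound in some fixed dimension, conditional on a standard hypothesis of complexity theory (Theorem 7.2).

The upper bound combines two estimates. First, the solution is within relative distance $(Cr^{-1/4})^n$ of a Krylov space of depth $n$ generated by the right-hand side and $r$ random columns of the kernel. Here we use column sampling [7] and the classical splitting of a compact operator into a finite-rank part and a small part [1]. Second, each application of the operator multiplies the number of terms by only $\Lambda^{O(1)}$, provided that the terms are compressed after every step. Balancing $r$ against $\Lambda^{O(n)}$ gives $W$.

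The second estimate uses Levin's differential equation [15] on cells modeled on those of Yomdin [23] and of Binyamini and Novikov [3]. We construct the cells directly, because we need bit complexity. A qualitative closure theorem for oscillatory integrals appears in [6], and practical quadrature methods that allow stationary points appear in [5, 9]. Converting algorithms into networks is a standard device; see [14]. The coding of machines by affine maps in Section 7 comes from [16, 19].

The paper has eight sections. Section 2 states the equation and the assumptions. Section 3 constructs the cells, and Section 4 uses them to compute iterated oscillatory integrals. Section 5 contains the structure theorem and the solver. Section 6 treats networks, and Section 7 proves the lower bounds. Section 8 discusses the scope of the results.

## 2 Oscillatory Fredholm Integral Equation with a General Phase

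In this section, we specify the equation and the elementary terms used to represent its solution.

Let $Q_D:=[-1,1]^D$, where $Q_0$ is a point of unit mass. Fix $d\geqslant1$ and put $Q:=Q_d$. For $\kappa\geqslant1$ we consider
$$y(s)-\int_QK(s,t)e^{i\kappa g(s,t)}y(t)\,dt=f_0(s)e^{i\kappa\psi(s)},\qquad s\in Q.\tag{2.1}$$
We denote the kernel by $k$, the integral operator by $\mathcal K$ and the right-hand side by $f$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the induced operator norm, and $\|\cdot\|_\infty$ is the supremum norm on the real cube. Constants $C$, $c$ and $O(\cdot)$ depend only on $d,K,g,f_0,\psi$. Throughout, $0<\varepsilon\leqslant1/2$.

In Sections 2–6, polynomials have at most $2d$ variables and coefficients in $\mathbb Q[i]$, and they are written densely in binary. The *size* of an object is the length of its description. Thus a polynomial $h$ of size $q$ has degree at most $q$ and satisfies $\|h\|_\infty\leqslant2^q$.

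A computation is *efficient* if its bit cost is polynomial in the size of its input and in the integer parameters $b,B$ of the statement. Arithmetic, composition, square-free parts, resultants, and approximation of the complex roots of a univariate polynomial to $b$ bits are efficient. Distinct roots of a univariate polynomial of size $q$ are at least $2^{-q^{O(1)}}$ apart. For these facts see [2, 17].

A *piece* is a subset of $Q_D$ defined by finitely many real polynomial inequalities, strict or not. A *piecewise polynomial* is given by a finite partition of $Q_D$ into pieces and a polynomial on each piece.

**Definition 2.1.** A function $h\in L^2(Q_D)$ is *admissible* if for each $b\geqslant2$ there is a piecewise polynomial $h_b$ of size $b^{O(1)}$ with $\|h-h_b\|\leqslant2^{-b}$. It is *computable* if an algorithm produces $h_b$ in time $b^{O(1)}$.

A Gevrey function, that is, one with $\|\partial^\alpha h\|_\infty\leqslant C^{|\alpha|+1}(|\alpha|!)^\nu$ for some $\nu\geqslant1$, is admissible. To see this, use Taylor polynomials of degree $O(b)$ on cubes of side $cb^{1-\nu}$. The function $|s-t|^\alpha$ is admissible for $\alpha>-d/2$, by polynomials in $|s-t|^2$ on $O(b)$ dyadic shells. Admissibility is preserved by sums and by multiplication with a bounded admissible function. In particular it holds for *piecewise Gevrey* functions, by which we mean finite sums of Gevrey functions restricted to pieces.

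**Hypothesis 2.1.** The functions $K,g,f_0,\psi$ are admissible and independent of $\kappa$. The phases $g,\psi$ are real, and $f_0$ is bounded with $\|f_0\|>0$. For some $A\geqslant1$, we have $\|K(s,\cdot)\|\leqslant A$ and $\|K(\cdot,t)\|\leqslant A$ for all $s,t\in Q$.

This covers the kernel $\lambda e^{i\kappa|s-t|}$ of [12] and every analytic amplitude and phase. It also covers the three-dimensional Lippmann–Schwinger kernel $-V(t)e^{i\kappa|s-t|}/(4\pi|s-t|)$ for a fixed piecewise Gevrey potential $V$. The hypothesis gives $\|\mathcal K\|\leqslant2^{d/2}A$, and hence every solution $y\in L^2(Q)$ satisfies
$$\|y\|\geqslant c,\qquad \|y\|_\infty\leqslant\|f_0\|_\infty+A\|y\|\leqslant C\|y\|.\tag{2.2}$$

A *wave function* is a finite sum of terms $1_Sae^{i\Phi}$, where $S$ is a piece, $a$ is a polynomial and $\Phi$ is a real polynomial. In statements about algorithms, the binary digits of $\kappa$ are read as they are needed.

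**Lemma 2.1.** *If Hypothesis 2.1 holds and $b\geqslant2+\log\kappa$, then there are wave functions $\tilde k,\tilde f$ of size $b^{O(1)}$ with $\|k-\tilde k\|\leqslant2^{-b}$ and $\|f-\tilde f\|\leqslant2^{-b}$. For computable data they are found in time $b^{O(1)}$.*

*Proof.* Take $\tilde k:=K_{b+1}e^{i\tilde\kappa g_{b'}}$, with $g_{b'}$ real and $\tilde\kappa$ rational. Then
$$\|k-\tilde k\|\leqslant2^{-b-1}+\|K_{b+1}\|_\infty\|\kappa g-\tilde\kappa g_{b'}\|.$$
Since $\|K_{b+1}\|_\infty\leqslant2^{b^{O(1)}}$, it suffices that $b'$ and the number of digits of $\tilde\kappa$ be $b^{O(1)}$. The argument for $f$ is the same. ∎

We next define the elementary terms.

**Definition 2.2.** A *chart* is a real polynomial map $\gamma:Q_D\to Q_D$ of the form
$$\gamma_j(u)=c_j(u_1,\dots,u_{j-1})+\rho_j(u_1,\dots,u_{j-1})\,u_j,\qquad \rho_j>0\ \text{ on }Q_D.\tag{2.3}$$
An *atom* is a triple $(\gamma,a,\Phi)$ consisting of a chart, a polynomial and a real polynomial. It represents the function that equals $a(u)e^{i\Phi(u)}$ at $\gamma(u)$ and vanishes outside $\gamma(Q_D)$. Its *height* is $\log\max\{2,\|a\|_\infty,\|\Phi\|_\infty\}$, and its *distortion* is $\max_j(\max\rho_j/\min\rho_j)$.

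For $D=1$, an atom is a polynomial amplitude times the exponential of a polynomial phase, restricted to an interval.

Charts are injective and are closed under composition. Since $\rho_j\leqslant1$, their Jacobians $\prod_j\rho_j$ are at most 1. The *restriction* of an atom to a chart $\chi$ is $(\gamma\circ\chi,a\circ\chi,\Phi\circ\chi)$. It agrees with the atom on $\gamma(\chi(Q_D))$ and has no greater height. *Subdivision of order $N$* is restriction to the charts $v\mapsto c+v/N$, where $c$ runs over the centers of the $N^D$ equal subcubes. It does not increase the distortion.

## 3 Decomposition of the Cube into Zero-Free Charts

This section covers most of the cube by charts on which a given polynomial has no complex zeros. We write $\Delta(R)$ for the closed complex polydisc of radius $R$ about the origin.

We first record two effects of subdivision.

**Lemma 3.1.** *Let $c\in Q_D$.*

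*(i) If $h$ is a polynomial of degree at most $q$ and $N\geqslant4Dq^2$, then $h(c+v/N)=\sum_\alpha h_\alpha v^\alpha$ with $\sum_{|\alpha|=j}|h_\alpha|\leqslant4^{-j}\|h\|_\infty$. In particular, this polynomial is bounded by $2\|h\|_\infty$ on $\Delta(2)$, and it is $\|h\|_\infty$-Lipschitz on $Q_D$ in the maximum norm.*

*(ii) Let $h$ be holomorphic and zero-free near $\Delta(2)$, with $|h|\leqslant e^B|h(0)|$ on $\Delta(2)$ and $B\geqslant1$. If $0<\theta\leqslant1$ and $N\geqslant500DB/\theta$, then $|h(c+v/N)/h(c)-1|\leqslant\theta$ for $v\in\Delta(4)$.*

*Proof.* Markov's inequality gives $\|\partial^\alpha h\|_\infty\leqslant q^{2|\alpha|}\|h\|_\infty$, and (i) follows from Taylor's formula. For (ii), the Borel–Carathéodory inequality on complex lines through the origin gives $|\log(h/h(0))|\leqslant14B$ on $\Delta(7/4)$. Cauchy's estimate gives $|\partial_j\log h|\leqslant56B$ on $\Delta(3/2)$. Hence $|\log(h(c+v/N)/h(c))|\leqslant224DB/N\leqslant\theta/2$. ∎

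We now construct the decomposition. It is a graded mesh whose nodes move with the nearest root.

**Proposition 3.2.** *Given a nonzero real polynomial $F$ in $D$ variables and $b\in\mathbb N$, one can efficiently compute charts whose images overlap in null sets and cover $Q_D$ up to volume $2^{-b}$. For each of these charts $\gamma$, there are constants $\bar\rho_j>0$ such that*
$$F\circ\gamma\neq0\quad\text{and}\quad|\rho_j-\bar\rho_j|\leqslant\bar\rho_j/4\qquad\text{throughout }\Delta(2).\tag{3.1}$$

*Proof.* We use induction on $D$, the case $D=0$ being trivial. Write the variables as $(x,t)$ with $t$ scalar. Let $G$ be the square-free part of $(t^2-1)F$, and let $m$ be its degree in $t$. The resultant $\operatorname{Res}_t(G,\partial_tG)$ is a nonzero polynomial in $x$. Apply the induction hypothesis to it with $b+2$ in place of $b$, and fix one of the resulting charts $\gamma'$.

For $u\in\Delta(2)$, the polynomial $H(u,t):=G(\gamma'(u),t)$ has a nonzero leading coefficient $H_m(u)$ and $m$ simple roots. The roots are therefore holomorphic functions $z_1,\dots,z_m$ near $\Delta(2)$. They include the constants $\pm1$, and with $z$ they include $z^*(u):=\overline{z(\bar u)}$.

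The functions $H_m$ and $H_m(z_j-z_l)$, $j\neq l$, are zero-free. By Cauchy's root bound they are at most $2^p$ in modulus on $\Delta(2)$, and by root separation they are at least $2^{-p}$ in modulus at the origin. Here $p$ is polynomial in the size of $H$. We subdivide $\gamma'$ according to Lemma 3.1(ii), which preserves (3.1), and keep the same notation. With $\theta:=10^{-3}$ we may then assume that
$$|(z_j-z_l)(u)-(z_j-z_l)(0)|\leqslant\theta\,|(z_j-z_l)(0)|,\qquad u\in\Delta(4).\tag{3.2}$$

We next partition the fibre over $u=0$. Let $\sigma\leqslant1$ be a power of $1/2$, and put $\delta(\tau):=\min_l|\tau-z_l(0)|$. Starting with $J=[-1,1]$, compute $\delta$ at the midpoint $\mu_J$ of $J$ with error at most $\sigma$. Call $J$ *good* if the computed value is at least $11|J|$. Otherwise call $J$ *bad* if $|J|=\sigma$, and bisect it if $|J|>\sigma$.

The initial interval is bisected. Hence every final interval has a bisected parent and satisfies $\delta(\mu_J)\leqslant24|J|$. A good interval also satisfies $\delta(\mu_J)\geqslant10|J|$. An interval that is not good has its midpoint within $12|J|$ of a root, so there are at most $25m$ such intervals of each length. Thus the partition has $O(m\log(2/\sigma))$ intervals, of which at most $25m$ are bad.

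For each node $\tau$ of the partition, choose a root $z$ with $|\tau-z(0)|\leqslant\delta(\tau)+\sigma$. Let $T_\tau$ be a real polynomial that is within $\theta\sigma$, on $\Delta(2)$, of
$$\tau+\tfrac12\big[(z+z^*)(u)-(z+z^*)(0)\big].$$
For $\tau=\pm1$ we take $z=\pm1$ and $T_\tau=\pm1$. For each $l$, both $z(0)$ and $z^*(0)$ lie within $2|\tau-z_l(0)|+\sigma$ of $z_l(0)$. Therefore (3.2) gives
$$\big|(T_\tau(u)-z_l(u))-(\tau-z_l(0))\big|\leqslant2\theta\big(|\tau-z_l(0)|+\sigma\big),\qquad u\in\Delta(2).\tag{3.3}$$

Let $J=[\tau,\tau']$ be a final interval, and put $\delta_l:=|\mu_J-z_l(0)|$. At both endpoints, the right side of (3.3) is at most $2\theta(\delta_l+\frac32|J|)$. Choosing $l$ with $\delta_l\leqslant24|J|$, we obtain
$$\big|T_{\tau'}-T_\tau-|J|\big|\leqslant102\,\theta|J|\leqslant|J|/4\qquad\text{on }\Delta(2).\tag{3.4}$$
In particular, for $u\in Q_{D-1}$ the values $T_\tau(u)$ increase from $-1$ to $1$.

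For each good $J$ we output the chart $(u,v)\mapsto(\gamma'(u),t)$, where
$$t:=\tfrac{1-v}{2}\,T_\tau(u)+\tfrac{1+v}{2}\,T_{\tau'}(u).$$
Since $\delta_l\geqslant10|J|$ for all $l$, inequality (3.3) shows that on $\Delta(2)$
$$|t-z_l(u)|\geqslant\delta_l-|J|-6\theta\big(\delta_l+\tfrac32|J|\big)>0.$$
Together with (3.4), this proves (3.1). The uncovered volume is at most $2^{-b-1}+Cm\sigma$, which is at most $2^{-b}$ for a choice of $\sigma$ with $\log(1/\sigma)=O(b+\log m)$.

It remains to compute $T_\tau$. By (3.2) with $z_l=1$, each root is bounded on $\Delta(4)$ by a number with polynomially many bits. A Taylor polynomial of polynomial degree therefore has the required accuracy on $\Delta(2)$. Implicit differentiation gives
$$\partial^\alpha z=P_\alpha(u,z)\big/\partial_tH(u,z)^{2|\alpha|-1},$$
where the recursively computed polynomials $P_\alpha$ have size polynomial in $|\alpha|$ and the size of $H$. Root separation bounds the denominator from below at $u=0$. Hence polynomially many bits of $z(0)$ determine the Taylor coefficients accurately enough. ∎

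## 4 Numerical Quadrature of Iterated Oscillatory Integrals

In this section, we apply oscillatory integral operators repeatedly while keeping the size of every atom under control. All approximations are in $L^2$.

We begin with integration in one variable.

**Lemma 4.1.** *Given an atom $\mathcal A$ on $Q_D$ of height at most $B$, one can efficiently compute a sum of atoms on $Q_{D-1}$ within $2^{-b}$ of $\int_{-1}^1\mathcal A(\cdot,t)\,dt$. These atoms have height at most $B+2$ and at most twice the distortion of $\mathcal A$.*

*Proof.* Write the chart variables as $(u,v)$ with $v$ scalar. If $\Phi_v:=\partial_v\Phi$ is not identically zero, restrict $\mathcal A$ to the charts that Proposition 3.2 gives for $\Phi_v$, omitting volume at most $2^{-2(b+B+2)}$. This changes the integral by at most $2^{-b-1}$ and at most doubles the distortion. By (2.3) and (3.1), the new $\Phi_v$ is zero-free on $\Delta(2)$. After subdivision, Lemma 3.1 allows us to assume that
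$$|a|\leqslant2^{B+1},\qquad|\Phi_v-\omega|\leqslant|\omega|/2\qquad\text{on }\Delta(2),$$
where $\omega:=\Phi_v(0)$. This includes the case $\Phi_v\equiv0$.

Let $\gamma'$ consist of the first $D-1$ components of the chart. At $\gamma'(u)$, the integral equals $\rho_D(u)\int_{-1}^1ae^{i\Phi}dv$. We shall find polynomials $w_\pm$ with $\|w_\pm\|_\infty\leqslant2^{B+2}$ such that
$$\Big|\int_{-1}^1ae^{i\Phi}dv-w_+(u)e^{i\Phi(u,1)}-w_-(u)e^{i\Phi(u,-1)}\Big|\leqslant2^{B+4-n},\qquad u\in Q_{D-1}.\tag{4.1}$$
The atoms $(\gamma',\rho_Dw_\pm,\Phi(\cdot,\pm1))$ then prove the lemma, once $n$ exceeds $b+B+C$ plus the logarithm of the number of restricted atoms.

If $|\omega|\leqslant4n$, the real number $\Phi(u,v)-\Phi(u,1)$ has modulus at most $12n$. We replace $e^{i(\Phi(u,v)-\Phi(u,1))}$ by $O(n)$ terms of the exponential series, with error at most $2^{-n}$, and integrate exactly. This gives (4.1) with $w_-=0$.

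If $|\omega|>4n$, put
$$P:=\frac1{i\omega}\sum_{j<n}\Big(1-\frac{\Phi_v}{\omega}\Big)^j,\qquad E:=i\Phi_vP-1.$$
Then $|P|\leqslant1/(2n)$ and $|E|\leqslant2^{-n}$ on $\Delta(2)$. Define $w_0:=Pa$ and $w_{j+1}:=-P\partial_vw_j$. By induction and Cauchy's estimate, for $j<n$ and $u\in Q_{D-1}$,
$$|w_j|\leqslant2^{B-j}/n\quad\text{for }|v|\leqslant2-\tfrac jn,\qquad|\partial_vw_j|\leqslant2^{B-j}\quad\text{for }|v|\leqslant2-\tfrac{j+1}n.$$
The sum $w:=\sum_{j<n}w_j$ is bounded by $2^{B+1}$ on $Q_D$ and satisfies
$$\partial_vw+i\Phi_vw-a=\partial_vw_{n-1}+E\Big(a-\sum_{j<n-1}\partial_vw_j\Big).$$
The right side has modulus at most $5\cdot2^{B-n}$ on $Q_D$. Multiplying by $e^{i\Phi}$ and integrating gives (4.1) with $w_\pm:=\pm w(\cdot,\pm1)$. In both cases, all degrees and bit lengths are polynomial in $n$ and the input size. ∎

Lemma 4.1 raises the size of an atom to a fixed power, so it cannot be iterated many times as it stands. The next lemma trades the size of the atoms for their number.

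**Lemma 4.2.** *Given an atom on $Q$ of size $q$, height at most $B$ and distortion at most $2^{d+1}$, one can efficiently approximate it within $2^{-b}$ by a sum of atoms, each of height at most $B+1$ and size $(B+b+\log q)^{O(1)}$.*

*Proof.* Subdivide with order $N:=4dq^2$. It suffices to approximate each resulting atom $(\gamma,a,\Phi)$ within $2^{-b}N^{-d}$. By Lemma 3.1(i), each $\gamma_j$ is 1-Lipschitz, and $a,\Phi$ are $2^B$-Lipschitz.

Let $0<\sigma<1$. If $\rho_j(0)\leqslant2^{d+1}\sigma$ for some $j$, the atom has norm at most $C2^B\sqrt\sigma$, and we drop it. Otherwise $\rho_j\geqslant\sigma$ on $Q$ for all $j$.

Let $\eta>0$ satisfy $\eta':=\eta(2/\sigma)^d<1/2$. Truncate the expansions of $\gamma,a,\Phi$ at degree $O(B+\log(1/\eta))$ and round their coefficients, with total error at most $\eta/4$ on $Q$. Then multiply the truncated chart by $1-\eta/2$. The resulting triple $(\tilde\gamma,\tilde a,\tilde\Phi)$ has size $(B+\log(1/\eta))^{O(1)}$ and is within $\eta$ of the original on $Q$. The map $\tilde\gamma$ has the form (2.3), maps $Q$ into $Q$, and satisfies $|\tilde\rho_j-\rho_j|\leqslant\eta<\sigma$. Hence it is a chart.

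For $\tilde u\in Q':=(1-\eta')Q$, solve $\gamma(u)=\tilde\gamma(\tilde u)$ one coordinate at a time. Inductively,
$$|u_j-\tilde u_j|\leqslant\sigma^{-1}\Big(\eta+\max_{l<j}|u_l-\tilde u_l|\Big)\leqslant\eta(2/\sigma)^j,$$
so $u\in Q$. Thus $\tilde\gamma(Q')\subset\gamma(Q)$, and the two atoms differ by at most $C4^B\eta'$ on $\tilde\gamma(Q')$.

The two Jacobians are at most 1 and differ by at most $d\eta$. Hence the parts of $\gamma(Q)$ and $\tilde\gamma(Q)$ outside $\tilde\gamma(Q')$ have volume at most $C\eta'$. The total error is at most $C4^B\sqrt{\eta'}$. We may therefore choose $\sigma$ and then $\eta$, both powers of $1/2$, with $\log(1/\eta)=O(B+b+\log q)$. ∎

Combining the two lemmas gives a cost that is singly exponential in the number of operators.

**Proposition 4.3.** *Let $v,v'$ be wave functions on $Q$, and let $\mathcal T_1,\dots,\mathcal T_n$ be integral operators whose kernels are wave functions. Suppose that all these wave functions have size at most $p$, where $p\geqslant\max\{n,2\}$. In time $p^{C(n+1)}$ one can compute, each within $2^{-p}$, the number $\langle\mathcal T_n\cdots\mathcal T_1v,v'\rangle$ and the function $\mathcal T_n\cdots\mathcal T_1v$. The function is returned as a sum of atoms, each of size at most $p^C$.*

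*Proof.* We first convert a term $1_Sae^{i\Phi}$ into atoms. Apply Proposition 3.2 to the product of the nonzero polynomials defining $S$. Each of them has a constant sign on each chart, and we keep the charts whose images lie in $S$. This efficiently approximates the term by atoms of distortion at most 2, without increasing $\|a\|_\infty$ or $\|\Phi\|_\infty$. We do this first for $v$.

Now apply one term of a kernel to an atom $(\gamma,a,\Phi)$ of size at most $q$ and height at most $B$. The substitution $t=\gamma(u)$ gives $\int_QU(s,u)\,du$. Here $U$ is a single term whose amplitude and phase are bounded by $2^{B+p}$. We convert $U$ into atoms, apply Lemma 4.1 $d$ times, and then apply Lemma 4.2. At each stage we increase the precision by the logarithm of the current number of atoms.

It follows that, for some $C_1$ depending only on $d$, the image of the atom under $\mathcal T_j$ is computed within $2^{-b}$ in time $(q+p+b+B)^{C_1}$. The output atoms have height at most $B+p+C_1$ and size at most
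$$(B+p+b+\log q)^{C_1}.\tag{4.2}$$

We may assume that $p$ is large. Take $b:=p^3$ and $q:=p^{4C_1}$. During the $n$ steps the heights remain $O(p^2)$, so (4.2) keeps every size at most $q$. Each step therefore multiplies the number of atoms by at most $p^C$. Since $\|\mathcal T_j\|\leqslant2^{O(p)}$, the accumulated error is at most
$$(n+1)\,p^{C(n+1)}\,2^{O(p(n+1))}\,2^{-p^3}\leqslant2^{-p}.$$
The inner product requires one more step, with the kernel $\overline{v'(t)}$, no variable $s$, and no compression. That step produces numbers $ae^{i\Phi}$, which we evaluate and add. ∎

We shall also need to round arguments. Let $[x]_m$ be obtained by replacing each coordinate of $x$ with the midpoint of the dyadic interval of length $2^{1-m}$ that contains it.

**Lemma 4.4.** *If $F$ is a wave function or an atom of size $q\geqslant2$, then $\|F-F([\cdot]_m)\|\leqslant2^{q^C-m/2}$. The same holds if only some coordinates are rounded.*

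*Proof.* By (2.3), the inverse of a chart is a rational map of degree $q^{O(1)}$. Consider one term of $F$ on any line parallel to an axis. The line splits into $q^{O(1)}$ intervals and points. On each of them, either the term vanishes, or its phase and the real and imaginary parts of its amplitude are monotone and bounded by $2^q$. Hence $F$ has variation at most $2^{q^{O(1)}}$ on every such line.

Rounding one coordinate changes $F$ in $L^1$ by at most $C2^{-m}$ times this variation. We round the coordinates successively and use $\|h\|^2\leqslant\|h\|_{L^1}\|h\|_\infty$. ∎

## 5 Structure and Computation of the Solution

The purpose of this section is to express the solution through a few short products of $\mathcal K$. The Neumann series does not serve, since it may diverge and, when it converges geometrically, may need on the order of $L$ terms. Hypothesis 2.1 is assumed throughout this section and the next.

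**Lemma 5.1.** *There is a constant $C_0\geqslant1$ with the following property. Let $r\geqslant C_0^4$, let $t_1,\dots,t_r$ be independent and uniform in $Q$, and put $k_j:=k(\cdot,t_j)$. With probability at least $15/16$, for every $n$ and every solution $y$ of (2.1) there are numbers $c_{jl}$ with $|c_{jl}|\leqslant C\|y\|$ such that*
$$\Big\|y-\sum_{l<n}\mathcal K^lf-\sum_{l<n}\sum_{j=1}^rc_{jl}\mathcal K^lk_j\Big\|\leqslant(C_0r^{-1/4})^n\|y\|.$$

*Proof.* Define $\mathcal Sv:=\frac{2^d}r\sum_j\langle v,k_j\rangle k_j$. This is an average of $r$ independent operators with mean $\mathcal K\mathcal K^*$ and Hilbert–Schmidt norm at most $2^dA^2$. Hence
$$\mathbb E\|\mathcal S-\mathcal K\mathcal K^*\|_{HS}^2\leqslant4^dA^4/r.$$
With probability at least $15/16$ we therefore have $\|\mathcal S-\mathcal K\mathcal K^*\|\leqslant\nu:=2^{d+2}A^2r^{-1/2}$.

Put $\mathcal R:=\nu(\mathcal S+\nu\mathcal I)^{-1}$. Since $\mathcal S\geqslant0$, we have $\|\mathcal R\|\leqslant1$ and $\|\mathcal R\mathcal S\mathcal R\|\leqslant\nu/4$. It follows that
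$$\|\mathcal R\mathcal K\|^2=\|\mathcal R\mathcal K\mathcal K^*\mathcal R\|\leqslant2\nu=:C_0^2r^{-1/2}.$$
Moreover, $(\mathcal I-\mathcal R)v=\mathcal S(\mathcal S+\nu\mathcal I)^{-1}v$ is a combination of the $k_j$. Its coefficients have modulus at most $2^dA\|v\|/(r\nu)\leqslant\|v\|$.

Let $y_l:=(\mathcal R\mathcal K)^ly$. The equation $y=f+\mathcal Ky$ gives
$$y-y_{l+1}=\mathcal K(y-y_l)+f+(\mathcal I-\mathcal R)\mathcal Ky_l.$$
Since $y_0=y$, we obtain
$$y-y_n=\sum_{l<n}\mathcal K^{n-1-l}\big(f+(\mathcal I-\mathcal R)\mathcal Ky_l\big).$$
The bound $\|y_l\|\leqslant(C_0r^{-1/4})^l\|y\|\leqslant\|y\|$ controls both the error and the coefficients. ∎

With the notation (1.1), we now choose
$$n:=\Big\lceil\sqrt{L/\log\Lambda}\Big\rceil,\qquad r:=\big\lceil C_0^4\varepsilon^{-4/n}\big\rceil.$$
Then
$$(C_0r^{-1/4})^n\leqslant\varepsilon,\qquad r\leqslant W^{O(1)},\qquad\Lambda^{n+1}\leqslant W^2,\qquad W\leqslant2^{O(\Lambda)}.\tag{5.1}$$
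Let $\phi_1,\dots,\phi_N$, with $N:=n(r+1)$, list the functions $\mathcal K^lf$ and $\mathcal K^lk_j$ for $l<n$. Their norms are at most $2^{O(\Lambda)}$.

**Lemma 5.2.** *Fix a constant $C_2\geqslant1$ and put $\eta:=2^{-C_2\Lambda}$. With probability at least $7/8$, both of the following hold.*

*(i) Every solution satisfies $\|y-\sum_jc_j\phi_j\|\leqslant\varepsilon\|y\|$ for some $c_j$ with $|c_j|\leqslant C\|y\|$.*

*(ii) Each $\phi_j$ is within $\eta$ of a sum $\hat\phi_j$ of $W^{O(1)}$ atoms, each of size $\Lambda^{O(1)}$. For computable data, the $\hat\phi_j$ are found in time $W^{O(1)}$, and so are approximations within $\eta$ to all inner products among $f$ and the functions $(\mathcal I-\mathcal K)\phi_j$.*

*Proof.* Part (i) follows from Lemma 5.1, (5.1) and (2.2).

For (ii), take $\tilde k,\tilde f$ from Lemma 2.1, with $b$ a large multiple of $\Lambda$. By Lemma 4.4 there is $m=\Lambda^{O(1)}$ such that rounding the second argument of $\tilde k$ changes it by at most $2^{-b}$. The wave functions $\tilde k_j:=\tilde k(\cdot,[t_j]_m)$ depend on only $dmr$ random bits, and they satisfy $\mathbb E\|k_j-\tilde k_j\|^2\leqslant4^{1-b}$. Thus, with probability at least $15/16$, we have $\|k_j-\tilde k_j\|\leqslant8\sqrt r\,2^{-b}$ for all $j$.

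On this event, replacing $k,f,k_j$ by $\tilde k,\tilde f,\tilde k_j$ changes all the required functions and inner products by at most $2^{O(\Lambda)-b}\leqslant\eta/2$. Each inner product becomes a signed sum of at most four numbers $\langle(\tilde{\mathcal K}^*)^{l'}\tilde{\mathcal K}^lv,v'\rangle$, where $l,l'\leqslant n$ and $v,v'$ are wave functions. We apply Proposition 4.3 with $p=\Lambda^{O(1)}$. By (5.1), the total cost is $N^2\Lambda^{O(n+1)}=W^{O(1)}$. ∎

We now obtain the counterpart, for a general phase, of the three-term representation of [21].

**Theorem 5.3.** *If Hypothesis 2.1 holds, then there is a constant $C$ with the following property. For all $\kappa\geqslant1$, all $0<\varepsilon\leqslant1/2$ and every solution $y\in L^2(Q)$ of (2.1), there is a sum $Y$ of at most $W^C$ atoms, each of size at most $\Lambda^C$, such that*
$$\big\|\,y/\|y\|-Y\big\|\leqslant\varepsilon.$$

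*Proof.* Fix an outcome for which Lemma 5.2 holds, with $\varepsilon/2$ in place of $\varepsilon$ and with $C_2$ large. Round $c_j/\|y\|$ to $O(\Lambda)$ bits, and take the corresponding combination of the $\hat\phi_j$. ∎

The coefficients just used depend on the unknown solution. To compute an approximation, we minimize a regularized residual.

**Theorem 5.4.** *Suppose that Hypothesis 2.1 holds and that $K,g,f_0,\psi$ are computable. There is a randomized algorithm that, given $\kappa\geqslant1$ and $0<\varepsilon\leqslant1/2$, uses at most $W^C$ bit operations and returns a sum $Y$ of atoms. With probability at least $7/8$, every solution $y$ of (2.1) satisfies*
$$\|f-(\mathcal I-\mathcal K)Y\|\leqslant\varepsilon\|y\|.$$
*If $\mathcal I-\mathcal K$ is invertible, then on this event $\|y-Y\|\leqslant\varepsilon\|(\mathcal I-\mathcal K)^{-1}\|\,\|y\|$.*

*Proof.* We may assume that $\varepsilon$ is a power of $1/2$. Put $\mu:=\varepsilon^2/N$, and consider the loss
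$$\mathcal L(\mathbf c):=\Big\|f-\sum_jc_j(\mathcal I-\mathcal K)\phi_j\Big\|^2+\mu\sum_j|c_j|^2.$$
By Lemma 5.2(i), its minimum is at most $C\varepsilon^2\|y\|^2$. The minimizer $\mathbf c^*$ solves $(\mathbf G+\mu\mathbf I)\mathbf c=\mathbf h$, where the entries of the Gram matrix $\mathbf G$ and of $\mathbf h$ are the inner products in Lemma 5.2(ii).

These entries, the dimension $N$, and the norm $\|(\mathbf G+\mu\mathbf I)^{-1}\|\leqslant1/\mu$ are all at most $2^{O(\Lambda)}$, with constants independent of $C_2$. For large $C_2$, the system with the computed entries is therefore invertible, and its solution $\hat{\mathbf c}$ is within $2^{O(\Lambda)}\eta$ of $\mathbf c^*$. Exact Gaussian elimination finds $\hat{\mathbf c}$ in time $W^{O(1)}$.

The function $Y:=\sum_j\hat c_j\hat\phi_j$ has residual at most $C\varepsilon\|y\|+2^{O(\Lambda)}\eta$. By (2.2), this is $O(\varepsilon\|y\|)$ for large $C_2$. Dividing $\varepsilon$ by a constant completes the proof. ∎

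In particular, suppose that the data are computable and that $\|(\mathcal I-\mathcal K)^{-1}\|$ grows at most polynomially in $\kappa$. Then for each fixed $M$, the relative error $\kappa^{-M}$ is reached at cost $\exp(O(\sqrt{\log\kappa\log\log\kappa}))=\kappa^{o(1)}$.

## 6 DNN Approximation of the Solution

In this section, we convert Theorem 5.3 into a bound for the networks used in [12].

A *sine network* is a fully connected feedforward network with the activation $\sin$ and an affine output layer. Its two outputs are read as the real and imaginary parts of a function. Its *parameters* are all its weights and biases. We bound their magnitudes because a periodic activation can otherwise decode a great deal of information from a few weights [22].

**Lemma 6.1.** *Suppose that a Boolean circuit with $S$ gates maps the digits of $[x]_m$, $x\in Q$, to signs $\sigma_j',\sigma_j''\in\{\pm1\}$, $1\leqslant j\leqslant m$. Then the function $F(x):=\sum_j2^{-j}(\sigma'_j+i\sigma''_j)$ is approximated within $C2^{-m/2}$ by a sine network with $(S+m)^{O(1)}$ parameters, all of modulus at most 2.*

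*Proof.* We may assume that $m$ is large. The odd map $z\mapsto\sin(\pi z/2)$ multiplies $z\in[0,\frac12]$ by at least $\sqrt2$, and on $[\frac12,1]$ it multiplies $1-z$ by at most $\pi^2/16$. Hence $O(\log(1/\eta))$ layers of this map bring every $z$ with $\eta\leqslant|z|\leqslant1$ within $\eta$ of its sign. Further layers preserve this accuracy. We call such a chain an amplifier, and we take $\vartheta:=4^{-m}$ and $\eta:=\vartheta^2/4$.

For one coordinate $x$, we have $[x]_m=\sum_{j\leqslant m}\sigma_j2^{-j}$, where $\sigma_j$ is the sign of $x-\sum_{l<j}\sigma_l2^{-l}$. Outside a set of measure $O(2^{-m})$, all these differences have modulus at least $\vartheta$. We carry $\vartheta x$ through the layers by $z\mapsto\sin z$. After $T$ layers, the carried value $z$ has error at most $T\vartheta^3$, which is at most $\eta$ for $T=O(m^2)$.

Suppose that the earlier digits have been computed as $\tilde\sigma_l$, with errors at most $\eta$. Then the neuron
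$$\sin\Big(z-\vartheta\sum_{l<j}\tilde\sigma_l2^{-l}\Big)$$
has the sign $\sigma_j$ and modulus at least $\eta$. An amplifier produces $\tilde\sigma_j$. Thus $O(m^2)$ layers extract all the digits.

We may assume that the circuit consists of NAND gates. If $a,b$ are within $1/4$ of $\pm1$, then $\sin(\frac\pi4(1-a-b))$ has the sign of their NAND and modulus at least $\sin(\pi/8)$. Each gate is therefore simulated by one neuron and an amplifier. Amplifiers also carry bits between layers.

The output layer forms the sum defining $F$. Its error is at most $2\eta$ outside the exceptional set and at most $2\sqrt2$ on it. ∎

**Theorem 6.2.** *If Hypothesis 2.1 holds, then for all $\kappa\geqslant1$, all $0<\varepsilon\leqslant1/2$ and every solution $y\in L^2(Q)$ of (2.1), there is a sine network $\mathcal N$ with at most $W^C$ parameters such that $\|y-\mathcal N\|\leqslant\varepsilon\|y\|$. Its hidden weights and biases are bounded by 2, and those of its output layer by $C\|y\|$.*

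*Proof.* Let $Y$ be given by Theorem 5.3. By (2.2), there is a constant integer $R\geqslant\|y\|_\infty/\|y\|$. Applying Lemma 4.4 to each atom, we find $m=\Lambda^{O(1)}$ with $\|Y-Y([\cdot]_m)\|\leqslant\varepsilon$ and $2^{-m/2}\leqslant\varepsilon$.

We evaluate $Y/R$ at $[x]_m$ by inverting each chart exactly and computing the exponentials to sufficient accuracy. We then clip the real and imaginary parts to $[-1,1]$, which does not increase the distance to $y/(R\|y\|)$, and round them to $m$ digits. This takes time $W^{O(1)}$, so it is performed by a Boolean circuit of size $W^{O(1)}$.

Apply Lemma 6.1 and multiply the output layer by $R\|y\|$. The error is $O(\varepsilon\|y\|)$, and we divide $\varepsilon$ by a constant. ∎

## 7 Lower Bounds

This section shows that the square root in (1.1) is intrinsic. Both lower bounds use a kernel whose square acts like a sum of substitution operators.

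Let $\chi$ be an even real Gevrey function of order $\nu=2$, supported in $\frac12Q$, such that $\chi(0)=1$ and $\hat\chi(z):=\int\chi(\xi)e^{i\xi\cdot z}d\xi\geqslant0$. A normalized self-convolution of an even Gevrey bump has these properties. Let $\zeta$ be a random vector with density $(2\pi)^{-d}\hat\chi$. Fourier inversion and the decay of $\hat\chi$ give
$$\mathbb Ee^{i\xi\cdot\zeta}=\chi(\xi),\qquad\mathbb P(|\zeta|_\infty>t)\leqslant Ce^{-c\sqrt t}.\tag{7.1}$$
A *cutoff* will mean a Gevrey function with values in $[0,1]$ and support in the interior of $Q$. Fix a cutoff $\beta$ equal to 1 on $\frac12Q$.

Take a finite directed graph with $R$ edges and a distinguished vertex $\mathsf q_*$. To each edge $\mathsf e$ assign an affine map $\varphi_{\mathsf e}$ of $\mathbb R^d$, a real linear function $h_{\mathsf e}$ and a cutoff $\alpha_{\mathsf e}$. Take one copy of $Q$ for each vertex and each edge. For $\mathsf e:\mathsf q\to\mathsf q'$, set
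$$k((\mathsf q,x),(\mathsf e,\xi)):=\lambda\,\alpha_{\mathsf e}(x)\chi(\xi)\,e^{i\kappa(h_{\mathsf e}(x)+\xi\cdot\varphi_{\mathsf e}(x))},$$
$$k((\mathsf e,\xi),(\mathsf q',t)):=\lambda\,\beta(\xi)\beta(t)\,e^{-i\kappa\xi\cdot t},$$
and let $k$ vanish elsewhere. Let $f:=\beta$ on the copy belonging to $\mathsf q_*$, and $f:=0$ elsewhere.

We place the copies as disjoint congruent subcubes of $Q$, rescale the kernel by the Jacobian, and extend the phases by Gevrey cutoffs. This gives an equation (2.1) with $\psi=0$ and with $K,g,f$ Gevrey on the whole cube. We fix $\lambda>0$ so small that $\mathcal K$ has norm at most $1/2$ on both $L^2$ and $L^\infty$ for all $\kappa$. We continue to use the coordinates of the copies.

Put $\tau:=\lambda^2(2\pi/\kappa)^d$. Integration in $\xi$ shows that $\mathcal K^2=\tau\mathcal P$ on the vertex cubes, where
$$(\mathcal Pv)(\mathsf q,x):=\sum_{\mathsf e:\mathsf q\to\mathsf q'}\alpha_{\mathsf e}(x)e^{i\kappa h_{\mathsf e}(x)}\,\mathbb E\Big[\big(\beta\,v(\mathsf q',\cdot)\big)\big(\varphi_{\mathsf e}(x)+\zeta/\kappa\big)\Big].$$
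Odd powers of $\mathcal K$ applied to $f$ vanish on the vertex cubes. On these cubes we therefore have
$$y=\sum_{j\geqslant0}\tau^j\mathcal P^jf,\qquad|\mathcal P^jf|\leqslant R^j.\tag{7.2}$$

The first lower bound is unconditional. The polynomials in it may have arbitrary coefficients.

**Theorem 7.1.** *There are a constant $C$ and an equation (2.1) with $d=1$, Gevrey data and $\|\mathcal K\|\leqslant1/2$ for all $\kappa$, such that the following holds for all large $n$ and $\kappa=2^{7n}$. Let $Y$ be a sum of fewer than $2^n$ terms $1_Jae^{i\Phi}$, where $J\subset[-1,1]$ is an interval, $a$ and $\Phi$ are polynomials of degree at most $2^n$, $\Phi$ is real, and $\sup_J|a|\leqslant2^{2^n}$. Then $\|y-Y\|\geqslant2^{-Cn^2}$.*

*Proof.* Choose $c_0>0$ with $\chi\geqslant1/2$ on $[-c_0,c_0]$. Take one vertex and two loops, with $\varphi_\pm(x):=x/2$, $h_\pm(x):=\pm c_0x/2$ and $\alpha_\pm:=\beta$.

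Let $|x|\leqslant1/2$. If every noise $\zeta$ has modulus at most $\kappa/4$, the random paths defining $\mathcal P^jf(x)$ stay where $\beta=1$. By (7.1), replacing all cutoffs by 1 changes $\mathcal P^jf(x)$ by at most $Cj2^je^{-c\sqrt\kappa}$. Without cutoffs, $\mathcal P$ maps $e^{i\omega x}$ to $\chi(\omega/\kappa)\sum_\pm e^{i(\omega\pm c_0\kappa)x/2}$.

Put $\Omega_0:=\{0\}$ and $\Omega_j:=\{c_0\kappa l2^{-j}:\ l\text{ odd},\ |l|<2^j\}$ for $j\geqslant1$. Since $4^n\tau\to0$, formula (7.2) gives, uniformly for $|x|\leqslant1/2$,
$$y(x)=\sum_{j\leqslant n}\tau^j\sum_{\omega\in\Omega_j}c_\omega e^{i\omega x}+o\big((\tau/2)^n\big),\qquad2^{-j}\leqslant c_\omega\leqslant1.\tag{7.3}$$
The frequencies in (7.3) are distinct and at least $\Gamma:=c_0\kappa2^{-n}$ apart. The $2^n$ elements of $\Omega_n$ are at least $2\Gamma$ apart.

Mark the endpoints of the intervals of $Y$, and the complex zeros of all nonzero polynomials $\Phi'-\omega$ with $\omega\in\Omega_n$. There are at most $2\cdot8^n$ marked points. Hence some $x_0\in[-\frac14,\frac14]$ has distance at least $\rho:=8^{-n}/10$ from all of them. Since $Y$ has fewer than $2^n$ terms, some $\omega\in\Omega_n$ satisfies $|\Phi'(x_0)-\omega|\geqslant\Gamma$ for every term. We fix this $\omega$, put $\rho':=2^{-n}\rho/10$ and $M:=\Gamma\rho'=c_04^n/100$, and define
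$$\mathcal F(v):=\int_{-1}^1v(x_0+\rho'u)\,e^{-i\omega(x_0+\rho'u)}e^{-Mu^2}\,du.$$

A term of $Y$ with $x_0\notin J$ contributes nothing to $\mathcal F$. If $x_0\in J$, then $[x_0-\rho,x_0+\rho]\subset J$. Bernstein's growth inequality then gives $|a(x_0+\rho'z)|\leqslant(1+\sqrt2)^{2^n}2^{2^n}\leqslant5^{2^n}$ for $|z|\leqslant1$. Put $\Psi(z):=\Phi(x_0+\rho'z)-\omega(x_0+\rho'z)$. We have $|\Psi'(0)|\geqslant M$, and factoring $\Phi'-\omega$ shows that
$$|\Psi'(z)/\Psi'(0)-1|\leqslant(1+\rho'/\rho)^{2^n}-1<1/8,\qquad|z|\leqslant1.$$

Deform the path of integration to $z=u+iv$, where $|v|=(1-|u|)/2$ and $v$ has the sign of $\Psi'(0)$. On this path $\operatorname{Im}\Psi\geqslant\frac78M|v|$, and so
$$|e^{i\Psi(z)-Mz^2}|\leqslant\exp\big(-M(u^2-v^2+\tfrac78|v|)\big)\leqslant e^{-M/6}.$$
Thus $|\mathcal F(Y)|\leqslant e^{-c4^n}$. The same estimate applies to the terms of (7.3) whose frequency is not $\omega$.

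With $I:=\int_{-1}^1e^{-Mu^2}du\geqslant c2^{-n}$, the term of frequency $\omega$ contributes at least $(\tau/2)^nI$. The remainder in (7.3) contributes $o((\tau/2)^nI)$. Hence $|\mathcal F(y-Y)|\geqslant2^{-O(n^2)}$. Since $|\mathcal F(v)|\leqslant C\|v\|/\sqrt{\rho'}$, the theorem follows. ∎

For this equation, $\|y\|$ is bounded above and below. At $\kappa=2^{7n}$ and $\varepsilon=2^{-C'n^2}$ with $C'$ large, the atoms of Theorem 5.3 satisfy the restrictions of Theorem 7.1. The least number of such atoms therefore lies between $\exp(c\sqrt L)$ and $\exp(C\sqrt{L\log L})$.

A network need not be a sum of atoms, so for networks we use a reduction. The *nonuniform exponential time hypothesis* states that, for some $\delta>0$, satisfiability of 3-CNF formulas in $n$ variables has no Boolean circuits of size $O(2^{\delta n})$. We need two published results.

- Satisfiability of formulas of length $N$ is accepted by a nondeterministic multitape Turing machine in time $N(\log N)^{O(1)}$ [18].
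- For each $\delta>0$, a 3-CNF formula in $n$ variables can be rewritten, in time $2^{\delta n}n^{O(1)}$, as a disjunction of at most $2^{\delta n}$ such formulas with $O_\delta(n)$ clauses each [11].

**Theorem 7.2.** *There are a dimension $d$ and an equation (2.1), with Gevrey data and $\|\mathcal K\|\leqslant1/2$ for all $\kappa$, for which the following holds. Let $S(\kappa,\varepsilon)$ be the least $S$ such that some sine network with at most $S$ parameters, each of modulus at most $2^S$, is within $\varepsilon$ of $y$.*

*(i) If $S(\kappa,\varepsilon)\leqslant\Lambda^C$ for some $C$ and all $\kappa,\varepsilon$, then $\mathrm{NP}\subset\mathrm{P/poly}$.*

*(ii) If $S(\kappa,\varepsilon)\leqslant\Lambda^C\exp(CL^\alpha)$ for some $C$, some $0<\alpha<1/2$ and all $\kappa,\varepsilon$, then the nonuniform exponential time hypothesis is false.*

*Proof.* Take the machine of [18]. Replace each tape by two stacks, and code the symbols, including the blank, by blocks of signs. We obtain a nondeterministic machine with a fixed number $d$ of stacks. A transition checks the top signs and then pushes, pops or leaves each stack. A satisfiable formula of length $N$ has an accepting run of length at most $T=N(\log N)^{O(1)}$, where $T\geqslant N$. An unsatisfiable formula has no accepting run.

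Code a stack $(\sigma_1,\sigma_2,\dots)$, padded with blanks, by $\sum_j\sigma_j4^{-j}\in\sigma_1[\frac16,\frac13]$. Pushing and popping $\sigma$ are the maps $x\mapsto(x+\sigma)/4$ and $x\mapsto4x-\sigma$. In the construction above, let the vertices be the states, with $\mathsf q_*$ the accepting state, and let the edges be the transitions. Let $\varphi_{\mathsf e}$ perform the stack operations, and put $h_{\mathsf e}:=0$. Among the $2^d$ boxes $\prod_l(\pm[\frac1{12},\frac12])$, let $\alpha_{\mathsf e}$ equal 1 on the box with the signs that $\mathsf e$ checks, and 0 on the others.

Take $\kappa:=(16R)^T$ with $N$ large. Let $x_w$ code the initial configuration for the input $w$, and let $|x-x_w|_\infty\leqslant8^{-T}$ in the cube of the initial state. By (7.1), the first $T$ noises all satisfy $|\zeta|_\infty/\kappa\leqslant8^{-T}$, except with probability $O(T\exp(-c2^{T/2}))$.

Each $\varphi_{\mathsf e}$ is 4-Lipschitz. Hence, on this event, the random path stays within $2^{1-T}\leqslant1/12$ of the exact configuration for as long as the transitions are legal. The first illegal transition has weight zero. Consequently, for $j\leqslant T$, the value $\mathcal P^jf(x)$ equals the number of accepting runs of length $j$, up to an error $O(TR^T\exp(-c2^{T/2}))$.

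We have $\tau^T=2^{-O(T^2)}$, and the terms of (7.2) with $j>T$ sum to at most $2(R\tau)^{T+1}=o(\tau^T)$. Therefore $y(x)\geqslant(1-o(1))\tau^T$ if $w$ is satisfiable, and $y(x)=o(\tau^T)$ if it is not.

Let $\varepsilon:=2^{-C'T^2}$ with $C'$ large, and let $\mathcal N$ attain $S:=S(\kappa,\varepsilon)$. Summing over the inputs of length $N$ gives
$$\int_{|z|_\infty\leqslant8^{-T}}\sum_w|(y-\mathcal N)(x_w+z)|^2\,dz\leqslant C2^N\varepsilon^2.$$
Hence a single offset $z$ makes all these errors smaller than $\tau^T/10$.

On the relevant bounded sets, the network is $2^{S^{O(1)}}$-Lipschitz in its input and parameters. We may thus round $z$ and the parameters to $(S+T)^{O(1)}$ bits, evaluate $\mathcal N(x_w+z)$, and compare its real part with $\tau^T/2$. This decides satisfiability at length $N$ by a circuit of size $(S+T)^{O(1)}$.

Here $L$ and $\Lambda$ are $O(T^2)$. In case (i), the circuits have polynomial size. In case (ii), they have size $\exp(N^{2\alpha}(\log N)^{O(1)})$. A formula with $n$ variables and $O(n)$ clauses has length $O(n\log n)$, so it is decided by a circuit of size $2^{o(n)}$. By [11], all 3-CNF formulas are then decided by circuits of size $O(2^{\delta n})$ for every $\delta>0$. ∎

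## 8 Conclusive Remarks

Under Hypothesis 2.1, solutions of oscillatory Fredholm equations with a general phase have representations of size $W^{O(1)}$, both as sums of oscillatory terms and as sine networks. For computable data, a small residual is reached at the same cost, with no prior knowledge of the phases of the solution. The exponent $1/2$ of $\log(1/\varepsilon)$ is optimal for sums of atoms, already on an interval. For networks it is optimal in some fixed dimension, conditionally on the nonuniform exponential time hypothesis.

These are complexity results. The exponents $C$ are large and grow with the dimension, and the algorithm has not been implemented. For the particular phase $|s-t|$ on an interval, the representation of [21] remains more economical. Our networks are constructed explicitly, and we do not claim that single-grade or multi-grade gradient training finds them. Amplitudes that grow with $\kappa$, as in acoustic scattering at fixed contrast, are outside Hypothesis 2.1. We do not know whether the factor $\log\Lambda$ under the square root can be removed.
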